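\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\WW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\intr}{int}

\title{A Characterization of Energy Space Newton Differentiability for Vector-Valued Obstacle Problems}
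\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the solution map $S$ of a variational inequality in $H_0^1(\Omega;\R^m)$ with a bounded, coercive, linear operator and the constraint $y(x)\in C$. Here $\Omega$ is open and bounded, and $C\subset\R^m$ is closed and convex with the origin in its interior. We prove that $S$ is Newton differentiable with values in $H_0^1$ on every Banach space that embeds compactly into $H^{-1}$ if and only if the Euclidean projection onto $C$ is Newton differentiable and the normals of $C$ satisfy an angle condition. The Newton derivative is explicit and contains a curvature term. Neither polyhedricity nor a maximum principle is assumed. If only the Euclidean projection is Newton differentiable, the Newton estimate still holds at every load whose state avoids, quasi-everywhere, the points at which the angle condition fails. For the Laplacian and a translated nonpolyhedral cone, such as the cone of positive semidefinite matrices of order at least two, we show that $S$ has no Newton derivative on $L^p$, and that the failure occurs near a smooth load.
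\end{abstract}

\section{Introduction and summary of results}\label{sec:1}

The subject of this paper is the solution map $S\colon V^*\to V$, $u\mapsto y$, of the vector-valued obstacle problem
\begin{equation}\label{VI}\tag{VI}
y\in K,\qquad \dual{Ay-u}{v-y}\ge0\quad\forall v\in K,
\end{equation}
where
\[
V:=H_0^1(\Omega;\R^m),\qquad K:=\{v\in V\mid v(x)\in C\text{ for a.a. }x\in\Omega\}.
\]
Throughout, $\Omega\subset\R^d$ is nonempty, open, and bounded, $A\colon V\to V^*$ is linear, bounded, and coercive, and $C\subset\R^m$ is a closed convex set that contains a closed ball of radius $r_0>0$ around the origin.

Christof and Wachsmuth \cite{CW} proved that the solution maps of the scalar unilateral and bilateral obstacle problems are Newton differentiable from suitable spaces $L^p(\Omega)$ to $H_0^1(\Omega)$. Their argument rests on the maximum principle and on an energy identity that comes from the polyhedricity of $K$. They point out that a nonpolyhedric set contributes a curvature term which is difficult to control when $u$ varies. Already the Euclidean ball in $\R^2$ gives such a set. We determine the sets $C$ for which Newton differentiability in the energy space holds.

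The answer depends on the angles between the normals of $C$. Call $z\in\partial C$ \emph{smooth} if $C$ has a unique outer unit normal $\nu(z)$ at $z$. We say that the \emph{angle condition} holds at $\bar z\in C$ if there are a neighborhood $U$ of $\bar z$ and $c>0$ such that every finite family of smooth points $z_1,\dots,z_r\in U$ satisfies
\begin{equation}\label{AC}\tag{AC}
|\nu(z_1)\wedge\dots\wedge\nu(z_r)|\ge c
\quad\text{or}\quad
|\nu(z_1)\wedge\dots\wedge\nu(z_r)|\le c^{-1}\diam\{z_1,\dots,z_r\}.
\end{equation}
The wedge product measures the volume spanned by the normals. Thus nearby normals must be either uniformly independent, or dependent up to an error of the order of the distance between their base points. We denote by $\Sigma\subset\partial C$ the closed set of points at which the condition fails, and by $P_C$ the Euclidean projection onto $C$. Our results are as follows.
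\begin{enumerate}
\item The map $S\colon X\to V$ is Newton differentiable for every Banach space $X$ that embeds compactly into $V^*$ if and only if $P_C$ is Newton differentiable and $\Sigma=\emptyset$ (Theorem~\ref{th:char}). The criterion does not depend on $A$ or $\Omega$. It holds for all polyhedra, for balls, and for convex $C^2$-constraints that satisfy the Slater and constant rank conditions.
\item If $P_C$ is Newton differentiable, for instance if $C$ is semialgebraic, then an explicit derivative satisfies the Newton estimate, for perturbations from any such $X$, at every $u$ for which $\{S(u)\in\Sigma\}$ has capacity zero (Theorem~\ref{th:main}).
\item Let $A=-\Delta$ and $p>\max(1,2d/(d+2))$. If $C$ has a nonpolyhedral tangent cone, or if $\Sigma$ contains a smooth point, then $S$ has no Newton derivative at all, even as a map from $L^p$ to $L^1$ (Theorem~\ref{th:smooth}).
\end{enumerate}
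The third result contrasts with the situation in $\R^m$ and in Lebesgue spaces. The projection onto the semidefinite cone, and onto any semialgebraic convex set, is semismooth \cite{BDL,SunSun}, and superposition operators inherit this property when there is a norm gap \cite{Ulbrich}.

Two restrictions should be noted. The set $C$ does not depend on $x$, so the variable obstacles of \cite{CW} are not covered. Also, the necessity of the full angle condition is proved with loads in $V^*$. On a single space $L^p$, we obtain an equivalence only for the Laplacian and for cones and sets with $C^1$-boundary (Corollary~\ref{cor:Lp}).

We now relate these results to earlier work. Directional differentiability for polyhedric sets goes back to Mignot and Haraux \cite{Haraux,Mignot}. Wachsmuth \cite{Wachsmuth} described the tangent and normal cones of vector-valued sets $K$ and proved polyhedricity for affine constraints under a linear independence condition. Newton differentiability with values in Lebesgue spaces was derived from pointwise convexity in \cite{BU,CW0}. The energy space results of \cite{CW} have been applied to quasi-variational inequalities in \cite{ACHP} and adapted to inverse homogenization in \cite{CPU}, and a related decomposition gives directional differentiability for bilateral parabolic problems \cite{BC}. These papers treat scalar bounds. We know of no earlier Newton differentiability result for curved constraints in $H_0^1$, and of no necessary condition on $C$.

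As in \cite{CW}, we end the proof of sufficiency by turning weak into strong convergence with an energy estimate. The other steps are different. We show that \eqref{AC} provides a multidimensional version of soft thresholding, with a Lipschitz constant that does not depend on the threshold. This map replaces the lattice operations of the scalar theory. Its flow shows that the difference quotients of states and multipliers are precompact. Precompactness in turn lets us integrate the remainder of the Gauss map against the perturbed multipliers, which controls the curvature term.

Sections~\ref{sec:2} and \ref{sec:3} contain preliminaries, and section~\ref{sec:4} develops the geometry behind \eqref{AC}. Sufficiency is proved in section~\ref{sec:5} and necessity in section~\ref{sec:6}. Section~\ref{sec:7} gives examples and an application to optimal control.

\section{Notation and basic concepts}\label{sec:2}

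We write $\Sp$ for the unit sphere of $\R^m$, and $T_C$ and $N_C$ for the tangent and normal cones of $C$. The letter $L$ denotes a constant that may change from line to line. Let $\Gamma\subset\partial C\times\Sp$ be the closure of $\{(z,\nu(z))\mid z\text{ smooth}\}$, and put $\Gamma(z):=\{\nu\mid(z,\nu)\in\Gamma\}$. The cone $N_C(z)$ is the convex cone generated by $\Gamma(z)$; apply \cite[Theorem 25.6]{Rockafellar} to the gauge of $C$. We have $\nu\cdot z\ge r_0$ on $\Gamma$.

We use the $H^1(\R^d)$-capacity, extend elements of $V$ by zero, and work with quasi-continuous representatives \cite{HKM}. ``Quasi-everywhere'' is abbreviated q.e. A \emph{cutoff} is a function $\sigma$ with $0\le\sigma\le1$ and $1-\sigma\in H^1(\R^d)$. If $\capa(E_n)\to0$, there are cutoffs $\sigma_n$ that vanish q.e.\ on $E_n$ and satisfy $1-\sigma_n\to0$ in $H^1(\R^d)$. Then $\sigma_nv_n\to v$ in $V$ for every uniformly bounded sequence $v_n\to v$ in $V$. We also put $\kappa_R(z):=\min(1,(2-2|z|/R)^+)$. For $v\in V$, we have $\kappa_R(v)v\to v$ in $V$ as $R\to\infty$.

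Let $F\colon X\to Y$ be a locally Lipschitz map between normed spaces. A map $DF$ that assigns to each point a nonempty set of bounded linear operators is a \emph{Newton derivative} of $F$ if
\begin{equation}\label{eq:newton}
\sup_{G\in DF(x+h)}\|F(x+h)-F(x)-Gh\|_Y=o(\|h\|_X)\qquad\text{as }h\to0
\end{equation}
holds at every $x$. If one exists, $F$ is \emph{Newton differentiable}. In finite dimensions, this is the case for locally Lipschitz maps that are convex, piecewise $C^1$, or semialgebraic \cite{BDL,FP,Mifflin}. There, $\partial_BF(z)$ denotes the set of limits of Jacobians $F'(z_n)$ with $z_n\to z$.

The following consequence of \eqref{eq:newton} does not mention the derivative. See \cite{GO} for related finite-dimensional results.

\begin{lemma}\label{lem:dini}
If $F$ is Newton differentiable, then, for every $x$,
\[
\limsup_{\tau\downarrow0}\Big\|F(x+h)-F(x)-\frac{F(x+h+\tau h)-F(x+h)}{\tau}\Big\|_Y=o(\|h\|_X).
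\]
In finite dimensions, $\partial_BF$ is therefore a Newton derivative.
\end{lemma}

\begin{proof}
Take $G_\tau\in DF(x+h+\tau h)$. By \eqref{eq:newton} at $x+h$, the quotient equals $G_\tau h+o(1)$ as $\tau\downarrow0$. Now use \eqref{eq:newton} at $x$ with the increment $(1+\tau)h$.
\end{proof}

A locally Lipschitz map $F$ between open subsets of Euclidean spaces is \emph{path differentiable} if, for every absolutely continuous curve $c$ and almost every $t$, the limit
\begin{equation}\label{eq:path}
\lim_{z\to c(t),\ \tau\to0}\frac{F(z+\tau c'(t))-F(z)}{\tau}
\end{equation}
exists. It then equals $(F\circ c)'(t)$ for almost every $t$. This property is local and is preserved by forming tuples and compositions; see \cite{BP,BM}. It is useful because vector-valued Lipschitz maps need not act continuously on $H^1$ \cite{Musina}. Part (i) of the next lemma is essentially known \cite{BM,DD}.

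\begin{lemma}\label{lem:path}
\begin{enumerate}
\item A locally Lipschitz, Newton differentiable map between Euclidean spaces is path differentiable.
\item If $F\colon\R^k\to\R^l$ is Lipschitz and path differentiable with $F(0)=0$, then $v\mapsto F(v)$ is continuous from $H_0^1(\Omega;\R^k)$ to $H_0^1(\Omega;\R^l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\theta>0$. Let $E_j$ be the set of all $t$ such that
\[
|F(z)-F(c(t))-M(z-c(t))|\le\theta|z-c(t)|
\qquad\text{for }|z-c(t)|\le1/j,\ M\in\partial_BF(z).
\]
By Lemma~\ref{lem:dini}, these sets cover the parameter interval. Hence all but countably many $t$ are limits of other points $t'$ of a single $E_j$. Use the inequality for $t'$ with $z=c(t)$, and let $t'\to t$ and then $\theta\to0$. This gives $Mc'(t)=(F\circ c)'(t)$ for almost all $t$ and all $M\in\partial_BF(c(t))$. The theorems of Rademacher and Fubini now yield \eqref{eq:path}.

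(ii) Let $v_n\to v$. After passing to a subsequence, $v_n$ and $\nabla v_n$ converge a.e. Sobolev functions are absolutely continuous on almost all coordinate lines. So, for a.a.\ $x$, the limit \eqref{eq:path} exists at $v(x)$ in the direction $\partial_jv(x)$, and $\partial_j[F(v_n)](x)$ is the derivative of $F$ at $v_n(x)$ in the direction $\partial_jv_n(x)$. It follows that $\partial_j[F(v_n)]\to\partial_j[F(v)]$ a.e. Vitali's theorem completes the proof.
\end{proof}

\section{Preliminaries on the obstacle problem}\label{sec:3}

By the Lions--Stampacchia theorem, $S$ is well defined and globally Lipschitz. We have $y=S(u)$ if and only if $y\in K$ and the multiplier $\lambda:=u-Ay$ belongs to the normal cone $N_K(y)$. It is convenient to regard $\lambda$ as a measure in the position and the normal direction.

\begin{definition}[decomposition of a multiplier]
A \emph{decomposition} of $\lambda\in N_K(y)$ is a finite Borel measure $\mu\ge0$ on $\Omega\times\Sp$ such that $\mu(E\times\Sp)=0$ whenever $\capa(E)=0$, $(y(x),\nu)\in\Gamma$ for $\mu$-a.a.\ $(x,\nu)$, and
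\begin{equation}\label{eq:rep}
\dual{\lambda}{v}=\int\nu\cdot v(x)\dd\mu(x,\nu)\qquad\text{for all bounded }v\in V.
\end{equation}
\end{definition}

By truncation with $\kappa_R(v)$ and monotone convergence, \eqref{eq:rep} extends to all $v\in V$ for which $\nu\cdot v$ has one sign $\mu$-a.e. In particular, the mass of $\mu$ is at most $\dual{\lambda}{y}/r_0$.

\begin{lemma}
Every $\lambda\in N_K(y)$ has a decomposition.
\end{lemma}

\begin{proof}
We have $\dual{\lambda}{v}\le\dual{\lambda}{y}$ if $|v|\le r_0$. Thus $\lambda$ is a finite vector measure $n|\lambda|$ with $|n|=1$. A finite measure in $H^{-1}$ does not charge sets of capacity zero, and it acts on bounded elements of $H_0^1$ by integration \cite{BB,GR}. Test with $y+\varphi\kappa_R(y)(z-y)\in K$, where $\varphi\in C_c^\infty(\Omega)$, $0\le\varphi\le1$, and $z$ runs through a countable dense subset of $C$. This gives $n\in N_C(y)$ $|\lambda|$-a.e. By Carath\'eodory's theorem and measurable selection, $n=\sum_{j=1}^ma_j\nu_j$ with Borel functions $a_j\ge0$ and $\nu_j\in\Gamma(y)$. Let $\mu$ be the sum of the images of the measures $a_j|\lambda|$ under $x\mapsto(x,\nu_j(x))$. It is finite because $r_0\sum_ja_j\le n\cdot y$ and $\int n\cdot y\dd|\lambda|=\dual{\lambda}{y}$.
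\end{proof}

\begin{lemma}[convergence of decompositions]\label{lem:conv}
Let $y_n\to y$ in $V$ and $N_K(y_n)\ni\lambda_n\to\lambda$ in $V^*$. Let $\mu_n$ be a decomposition of $\lambda_n$.
\begin{enumerate}
\item If $v_n\weakly0$ in $H^1(\R^d;\R^k)$, then $\int\min(1,|v_n|)\dd\mu_n\to0$.
\item There are a subsequence and a decomposition $\mu$ of $\lambda$ such that $\int\Phi(v_n,\nu)\dd\mu_n\to\int\Phi(v,\nu)\dd\mu$ whenever $\Phi$ is bounded and Lipschitz and $v_n\weakly v$ in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $f_n:=\min(1,|v_n|)$. Since $\nu\cdot y_n\ge r_0$ holds $\mu_n$-a.e.,
\[
r_0\int f_n\dd\mu_n\le\dual{\lambda_n}{(f_n\kappa_R(y_n)+1-\kappa_R(y_n))y_n}\to\dual{\lambda}{(1-\kappa_R(y))y}.
\]
Here we used that the test functions converge weakly in $V$. Now let $R\to\infty$.

(ii) Let $\mu$ be a weak-star limit of a subsequence on $\bar\Omega\times\Sp$. Apply (i) to capacitary potentials along a diagonal sequence. This shows that $\limsup_n\mu_n(O\times\Sp)$, and hence $\mu(O\times\Sp)$, is small for every open set $O$ of small capacity. So $\mu$ does not charge sets of capacity zero. Each $v\in V$ agrees with a continuous function outside such a set $O$. This proves the asserted convergence for $v_n=v$, and (i) gives the general case. The choice $v_n=y_n$, $\Phi=\min(1,\dist(\cdot,\Gamma))$ shows that $(y,\nu)\in\Gamma$ $\mu$-a.e. As $y=0$ q.e.\ outside $\Omega$, the measure $\mu$ is carried by $\Omega\times\Sp$. Finally, \eqref{eq:rep} passes to the limit.
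\end{proof}

\section{Auxiliary results on angled normals}\label{sec:4}

For $R\ge1$, define the compact sets
\[
Z_R:=\{z\in C\mid |z|\le R,\ \dist(z,\Sigma)\ge1/R\},
\]
which exhaust $C\setminus\Sigma$. Both alternatives in \eqref{AC} pass to limits, so \eqref{AC} extends to families in $\Gamma$. The case $r=2$ and a covering argument give constants $c,L>0$, depending on $R$, such that
\begin{equation}\label{eq:two}
(z,\nu),(z',\nu')\in\Gamma,\quad z,z'\in Z_R,\quad|\nu-\nu'|\le c
\quad\Longrightarrow\quad|\nu-\nu'|\le L|z-z'|.
\end{equation}

A \emph{sheet} over an open ball $U$ is a relatively open and closed subset of $\Gamma\cap(U\times\Sp)$ that is the graph of a Lipschitz map $\nu_i\colon F_i\to\Sp$. By \eqref{eq:two} for $Z_{2R}$, each $(z,\nu)\in\Gamma$ with $z\in Z_R$ lies on a sheet over a ball around $z$. The radius and the Lipschitz constant depend only on $R$. The set $\Gamma(z)$ is finite, and over a small ball around $z$ the corresponding sheets partition $\Gamma$. For any sheet, $F_i$ is closed in $U$ and the smooth points are dense in $F_i$. Near such a point, $F_i$ coincides with $\partial C$ and is a $C^{1,1}$-hypersurface.

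\begin{definition}[curvature matrices]
Let $p\notin\Sigma$ be a smooth point at which the Gauss map is differentiable. We denote its derivative, extended by zero in the normal direction, by $W(p)\in\R^{m\times m}$. For $(z,\nu)\in\Gamma$ with $z\notin\Sigma$, let $\WW(z,\nu)$ be the set of limits of $W(p_n)$ with $(p_n,\nu(p_n))\to(z,\nu)$. For $z\in\Sigma$, put $\WW(z,\nu):=\{0\}$.
\end{definition}

These sets are nonempty by Rademacher's theorem. They consist of symmetric positive semidefinite matrices, are uniformly bounded over each $Z_R$, and admit a Borel selection.

\begin{assumption}[standing assumption for the rest of section~\ref{sec:4}]
The projection $P_C$ is Newton differentiable.
\end{assumption}

\begin{lemma}\label{lem:gauss}
Let $(z,\nu_0)\in\Gamma$ and $z\notin\Sigma$. As $\Gamma\ni(z',\nu)\to(z,\nu_0)$, we have
\[
\sup_{W\in\WW(z',\nu)}|\nu-\nu_0-W(z'-z)|=o(|z'-z|).
\]
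\end{lemma}

\begin{proof}
By approximation, it suffices to treat $z'=p$, $\nu=\nu(p)$, and $W=W(p)$. Expanding the identity $a=P_C(a)+\dist(a,C)\nu(P_C(a))$ at $a=p+\nu$ shows that $P_C$ is differentiable there, with derivative $(I+W)^{-1}(I-\nu\nu^\top)$. Lemma~\ref{lem:dini} and \eqref{eq:two} give
\[
(I+W)(p-z)=(I-\nu\nu^\top)(p-z+\nu-\nu_0)+o(|p-z|).
\]
Both $\nu\cdot(p-z)$ and $\nu\cdot(\nu-\nu_0)$ are $O(|p-z|^2)$, and the claim follows.
\end{proof}

\begin{lemma}[invariance of sheets]\label{lem:flow}
Let $v$ be a Lipschitz vector field on an open ball $U$ with $\nu\cdot v(z)\le0$ for all $(z,\nu)\in\Gamma$, $z\in U$. As long as it stays in $U$, its forward flow $\Phi_t$ preserves $C$. If $\nu_i\cdot v=0$ on $F_i$ for a sheet over $U$, then the flow also preserves $F_i$ and the set of smooth points of $F_i$.
\end{lemma}

\begin{proof}
The first claim is Nagumo's theorem. Let $p_t$ be a trajectory that starts at a smooth point of $F_i$. Near such points, $v$ is tangent to the hypersurface $\partial C$, so $p_t$ remains a smooth point of $F_i$ for a short time. Suppose this is true for all $t<\tau$. Then $p_\tau\in F_i$. For small $s>0$, the map $\Phi_s$ sends a neighborhood of $p_{\tau-s}$ in $C$ into $C$, and $\Phi_s-\mathrm{id}$ is $Ls$-Lipschitz. Hence each unit vector $n\in N_C(p_\tau)$ satisfies $n\cdot\xi\le Ls|\xi|$ on the half-space $T_C(p_{\tau-s})$. So $n$ lies within $Ls$ of $\R_+\nu(p_{\tau-s})$. Letting $s\to0$ shows that $p_\tau$ is smooth. The claim for arbitrary points of $F_i$ follows by density.
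\end{proof}

The next lemma is where families of more than two normals enter. Its proof uses the classical fact that a weighted least squares solution is a convex combination of basic solutions; cf.\ \cite{BT}.

\begin{lemma}[tangent fields]\label{lem:fields}
Let $(F_i,\nu_i)$, $i\in I$, be the sheets at $\bar z\in\partial C\setminus\Sigma$, and put $\bar\nu_i:=\nu_i(\bar z)$. Let $J\subset I$ and $E:=\spn\{\bar\nu_i\mid i\in J\}$. Near $\bar z$, there is a Lipschitz, path differentiable matrix field $\Pi_J$ such that, for all $w\in\R^m$,
\begin{equation}\label{eq:fields}
w-\Pi_J(z)w\in E,\qquad\nu_i(z)\cdot\Pi_J(z)w=0\quad\text{if }z\in F_i,\ i\in J.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a Lipschitz field.}
Assume $J\ne\emptyset$, and let $\Lambda$ exceed the Lipschitz constants of the $\nu_i$. For $f=0$ and for the components $f$ of $\nu_i$, consider
\begin{equation}\label{eq:ext}
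\tilde f(z):=\inf_{p\in F_i}\big(f(p)+\Lambda|z-p|\big).
\end{equation}
This yields the distance $s_i(z):=\dist(z,F_i)$ and a Lipschitz extension $N_i(z)$ of $\nu_i$. Call a subset of $J$ a \emph{basis} if its vectors $\bar\nu_i$ form a basis of $E$, and a \emph{circuit} if they form a minimal dependent family. Apply \eqref{AC} at the points of the sets $F_i$ that are nearest to $z$. For $z$ near $\bar z$, we obtain
\begin{equation}\label{eq:circ}
\Big|\bigwedge_{i\in Y}N_i\Big|\le L_0\max_{i\in Y}s_i\qquad\text{for all circuits }Y.
\end{equation}
For a small $\theta>0$, let $\mathcal D$ be the set of all $(N,s)\in(\R^m)^J\times(0,\infty)^J$ that satisfy \eqref{eq:circ} and $|N_i-\bar\nu_i|\le\theta$.

Let $(N,s)\in\mathcal D$ and $b\in\R^J$. For a basis $B$, let $\xi_B\in E$ solve $N_i\cdot\xi_B+b_i=0$, $i\in B$. By Cramer's rule and the Cauchy--Binet formula, the equation
\begin{equation}\label{eq:wls}
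\sum_{i\in J}s_i^{-1}(N_i\cdot\xi+b_i)\,\bar\nu_i=0
\end{equation}
has exactly one solution in $E$, namely $\xi=\sum_B\omega_B\xi_B$. The weights $\omega_B$ sum to one and are proportional to
\[
\det(N_i\cdot\bar\nu_j)_{i,j\in B}\prod_{i\in B}s_i^{-1}.
\]
The determinants lie between two positive constants. Thus $|\xi|\le L|b|$, uniformly in $s$.

For $|w|\le1$, take $b_i=N_i\cdot w$ and define $\Psi(N,s)w:=v:=w+\xi$. We claim that
\begin{equation}\label{eq:res}
|N_i\cdot v|\le Ls_i\qquad\forall i\in J.
\end{equation}
Indeed, $v=\sum_B\omega_Bv_B$ with $v_B:=w+\xi_B$, and $N_i\cdot v_B=0$ if $i\in B$. If $i\notin B$, let $Y$ be the circuit in $B\cup\{i\}$. By \eqref{eq:circ},
\[
|N_i\cdot v_B|\le L\dist\big(N_i,\spn\{N_l\mid l\in Y\setminus\{i\}\}\big)\le L\max_{l\in Y}s_l.
\]
For $l\in Y\setminus\{i\}$, the set $B':=(B\setminus\{l\})\cup\{i\}$ is a basis, so $\omega_Bs_l\le L\omega_{B'}s_i\le Ls_i$. This proves \eqref{eq:res}.

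Now differentiate with respect to $(N,s)$. The derivative $\dot v\in E$ solves \eqref{eq:wls} with
\[
b_i=\dot N_i\cdot v-\dot s_i\,(N_i\cdot v)/s_i.
\]
By \eqref{eq:res}, the derivative of $\Psi$ is bounded on $\mathcal D$. Two points $(N,s)$ and $(N',s')$ of $\mathcal D$ are joined in $\mathcal D$ by a path whose length is at most a constant times their distance: raise each $s_i$ to $\max(s_i,s_i')+L|N-N'|$, move $N$ linearly to $N'$, and lower the second variable to $s'$. Hence $\Psi$ is Lipschitz on $\mathcal D$. It is also semialgebraic, so a formula like \eqref{eq:ext} extends it to a semialgebraic Lipschitz map on the whole space. Put $\Pi_J(z):=\Psi(N(z),s(z))$. Since $(N(z),s(z))$ lies in the closure of $\mathcal D$, \eqref{eq:fields} follows from \eqref{eq:res}.

\emph{Step 2: path differentiability.}
By Lemma~\ref{lem:path}(i), it remains to show that the functions \eqref{eq:ext} are path differentiable near $\bar z$. Off $F_i$, they are locally the sum of a concave and a quadratic function. So let $c$ be an absolutely continuous curve, and consider $\mathcal T:=\{t\mid c(t)\in F_i\}$. Almost every $t\in\mathcal T$ has the following properties: it is a two-sided accumulation point of $\mathcal T$; the derivatives $e:=c'(t)$ and $e':=(N_i\circ c)'(t)$ exist; and the limit \eqref{eq:path} exists for $P_C$ along the curve $c+N_i\circ c$. This limit equals $e$, because $P_C(c+N_i\circ c)=c$ on $\mathcal T$. Put $z_0:=c(t)$. Then $e\perp\Gamma(z_0)$ and $e'\perp\nu_i(z_0)$.

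Step 1, applied at $z_0$ to all sheets, gives a Lipschitz field $v$ with $v(z_0)=e$ that is tangent to all sheets near $z_0$. By Lemma~\ref{lem:flow}, its flow $\Phi_\tau$ preserves $F_i$ and its smooth points for both signs of $\tau$. Let $p\in F_i$ be smooth, and put $p_\tau:=P_C(p+\nu(p)+\tau(e+e'))$. With $o(1)\to0$ as $(p,\tau)\to(z_0,0)$, we have
\[
p_\tau=p+\tau e+\tau o(1),\qquad\nu(p)+\tau e'+\tau o(1)\in N_C(p_\tau).
\]
For small $\tau$, depending on $p$, the point $p_\tau$ is a smooth point of $F_i$, and normalizing gives $\nu_i(p_\tau)=\nu_i(p)+\tau e'+\tau o(1)$. Since $\Phi_\tau p=p_\tau+\tau o(1)$, the difference quotients of $\tau\mapsto\nu_i(\Phi_\tau p)$ at zero accumulate within $o(1)$ of $e'$. Integrating along trajectories and using density, we get
\[
\nu_i(\Phi_\tau p)=\nu_i(p)+\tau e'+o(\tau)\qquad\text{as }F_i\times\R\ni(p,\tau)\to(z_0,0).
\]
As $z\to z_0$, the minimizers $p$ in \eqref{eq:ext} tend to $z_0$. Therefore
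\[
\tilde f(z+\tau e)-\tilde f(z)\le f(\Phi_\tau p)-f(p)+\Lambda|\Phi_\tau p-p-\tau e|=\tau f'+o(\tau),
\]
where $f'$ is zero or the relevant component of $e'$. Exchanging $z$ and $z+\tau e$ gives the reverse inequality.
\end{proof}

We can now construct the thresholding map. For $m=1$, its model is $w\mapsto\operatorname{sgn}(w)(|w|-\eps)^+$.

\begin{proposition}[soft thresholding]\label{prop:theta}
For each $R\ge1$, there is $L>0$ with the following property. For every small $\eps>0$, there are $\rho>0$ and an $L$-Lipschitz, path differentiable map $\Theta_\eps\colon\R^m\times\R^m\to\R^m$ such that, for $|w|\le R$,
\begin{gather}
\Theta_\eps(z,0)=0,\qquad|\Theta_\eps(z,w)-w|\le L\eps\qquad\forall z\in\R^m,\label{eq:th1}\\
(z,\nu)\in\Gamma,\quad z\in Z_R,\quad\pm\nu\cdot w\le\rho\quad\Longrightarrow\quad\pm\nu\cdot\Theta_\eps(z,w)\le0.\label{eq:th2}
\end{gather}
In particular, $\nu\cdot\Theta_\eps(z,w)=0$ in \eqref{eq:th2} if $|\nu\cdot w|\le\rho$.
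\end{proposition}

\begin{proof}
Near $\bar z\in Z_R\cap\partial C$, we construct by induction on $|J|$ maps $\Theta^J$ that satisfy \eqref{eq:th1}, and satisfy \eqref{eq:th2} for the sheets in $J\subset I$. Put $\Theta^\emptyset(z,w):=w$. For $J\ne\emptyset$, let
\[
\zeta:=w-\Pi_J(z)w\in E,\qquad\hat\zeta:=\zeta/|\zeta|.
\]
For a small $c>0$, the functions $(|\bar\nu_i\cdot\hat\zeta|-3c)^+$, $i\in J$, have no common zero on the unit sphere of $E$. Normalize them to a partition of unity $\varphi_i$, and shrink the neighborhood so that $|\nu_i-\bar\nu_i|\le c$. Define
\[
\Theta^J(z,w):=\Pi_J(z)w+(|\zeta|-\eps)^+\sum_{i\in J}\varphi_i(\hat\zeta)\,\Theta^{J\setminus\{i\}}(z,\hat\zeta).
\]
This map is path differentiable and satisfies \eqref{eq:th1}. For bounded $w$, it is Lipschitz uniformly in $\eps$, because $(|\zeta|-\eps)^+\le|\zeta|$.

Let $\rho'$ be the minimum of $c$ and the thresholds of the maps $\Theta^{J\setminus\{i\}}$. Suppose that $j\in J$, $z\in F_j$, and $\nu_j\cdot w\le\eps\rho'$. By \eqref{eq:fields}, $\nu_j\cdot\zeta=\nu_j\cdot w$. If $|\zeta|\le\eps$, then $\nu_j\cdot\Theta^J=0$. Otherwise $\nu_j\cdot\hat\zeta\le\rho'$, and the terms with $i\ne j$ have the correct sign by induction. If $\varphi_j(\hat\zeta)\ne0$, then $\nu_j\cdot\hat\zeta\le-2c$, so $\nu_j\cdot\Theta^{J\setminus\{j\}}(z,\hat\zeta)\le-2c+L\eps\le0$. The other sign is symmetric, and the induction is complete.

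Near interior points of $C$ and off $Z_R$, use the map $(z,w)\mapsto w$. Glue finitely many local maps with a smooth partition of unity in $z$ that does not depend on $\eps$. Finally, compose with the projection of $w$ onto the ball of radius $R$.
\end{proof}

\section{Energy space Newton differentiability}\label{sec:5}

The following definition makes sense for every set $C$.

\begin{definition}[Newton derivative of $S$]\label{def:DS}
Let $y=S(u)$ and $\lambda=u-Ay$. Choose a decomposition $\mu$ of $\lambda$, a Borel map $W$ with $W(x,\nu)\in\WW(y(x),\nu)$ $\mu$-a.e., and a closed subspace $V_0$ with
\[
\{v\in V\mid v\perp N_C(y)\text{ q.e.}\}\subset V_0\subset\{v\in V\mid\nu\cdot v=0\ \mu\text{-a.e.}\}.
\]
Put $\mathcal V:=\{v\in V_0\mid\int Wv\cdot v\dd\mu<\infty\}$. For $h\in V^*$, let $Gh:=w\in\mathcal V$ solve
\begin{equation}\label{eq:lin}
\dual{Aw}{v}+\int Ww\cdot v\dd\mu=\dual{h}{v}\qquad\forall v\in\mathcal V.
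\end{equation}
We denote the set of all such operators $G$ by $DS(u)$.
\end{definition}

By Fatou's lemma, $\mathcal V$ is a Hilbert space with the norm $(\|v\|^2+\int Wv\cdot v\dd\mu)^{1/2}$. So \eqref{eq:lin} is uniquely solvable by the Lax--Milgram lemma. The operators $G\colon V^*\to V$ are uniformly bounded and satisfy $\dual{h}{Gh}\ge0$.

\begin{theorem}[$H_0^1$-Newton differentiability]\label{th:main}
Suppose that $P_C$ is Newton differentiable. Let $u\in V^*$ be such that $S(u)\notin\Sigma$ q.e. If $0<t_n\to0$, $h_n\to h$ in $V^*$, and $G_n\in DS(u+t_nh_n)$, then
\[
\frac{S(u+t_nh_n)-S(u)}{t_n}-G_nh_n\to0\qquad\text{in }V.
\]
In particular, $DS$ satisfies \eqref{eq:newton} at $u$ for perturbations from any Banach space that embeds compactly into $V^*$.
\end{theorem}

We prepare the proof with three lemmas, in which the hypotheses of the theorem are in force. Let $(y,\lambda)$ and $(y_n,\lambda_n)$ be the states and multipliers for $u$ and $u+t_nh_n$. Let $\mu_n$ and $W_n$ be the data that generate $G_n$. Put
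\[
\delta_n:=\frac{y_n-y}{t_n},\qquad\eta_n:=\frac{\lambda_n-\lambda}{t_n}=h_n-A\delta_n,\qquad w_n:=G_nh_n.
\]
It suffices to argue along a subsequence. We may thus assume that $\delta_n\weakly\delta$, $w_n\weakly w$, $\eta_n\weakly\eta:=h-A\delta$, and that $\mu$ is as in Lemma~\ref{lem:conv}(ii).

By Mazur's lemma, $\delta\in T_C(y)$ q.e. Moreover,
\[
0\le-\int\nu\cdot\delta_n\dd\mu=-\dual{\lambda}{\delta_n}\le t_n\dual{\eta_n}{\delta_n}\to0.
\]
Lemma~\ref{lem:conv}(i), applied to the constant sequence $\mu$, shows that $\delta_n\to\delta$ in $\mu$-measure. Hence $\nu\cdot\delta=0$ $\mu$-a.e.

Since $y$ is quasi-continuous and avoids $\Sigma$ q.e., $\capa\{y\notin Z_R\}\to0$ as $R\to\infty$. Choose $R_k\ge k$ and cutoffs $\sigma^k$ that vanish where $y\notin Z_{R_k}$ and satisfy $k\|1-\sigma^k\|_{H^1}\to0$. For $\chi_k:=\sigma^k\kappa_k(\delta)$, the product rule gives
\begin{equation}\label{eq:chik}
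\chi_k\delta\to\delta,\qquad\chi_k^2\delta\to\delta,\qquad\chi_k\kappa_k(w)w\to w\qquad\text{in }V.
\end{equation}
For fixed $k$, abbreviate $R:=R_k$, $\chi:=\chi_k$, and $g:=\chi\delta$. Let $\Theta_\eps$ and $\rho$ be given by Proposition~\ref{prop:theta} for the radius $2R$. The constants $L$ may depend on $k$, but not on $n$ or $\eps$. By \eqref{eq:th1} and the uniform Lipschitz bound, $\Theta_\eps(y,g)\weakly g$ in $V$ as $\eps\to0$.

For fixed $\eps$, there are cutoffs $\sigma_n$ with $1-\sigma_n\to0$ such that, q.e.\ on $\{\sigma_n>0\}$,
\begin{equation}\label{eq:good}
|y_n-y|\le\sqrt{t_n},\qquad\nu\cdot g\le\rho\quad\text{for all }(z,\nu)\in\Gamma\text{ with }|z-y|\le\sqrt{t_n}.
\end{equation}
Indeed, the first condition fails on a set of capacity $O(t_n)$. For the second, remove from $\bar\Omega$ an open set of small capacity so that, on the compact remainder, $y$ and $g$ are continuous and $g\in T_C(y)$. Since $\Gamma$ is closed, the condition holds on this remainder for all large $n$.

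\begin{lemma}[compactness of difference quotients]\label{lem:strong}
We have $\delta_n\to\delta$ in $V$ and $\eta_n\to\eta$ in $V^*$.
\end{lemma}

\begin{proof}
Let $\Phi_t(z,a)$ be the flow of $z\mapsto\Theta_\eps(z,a)$. Put
\[
p_n:=\Phi_{t_n}(y,g),\qquad\tilde\delta_n:=\sigma_n(p_n-y)/t_n.
\]
The map $(z,a)\mapsto\Phi_t(z,a)-z$ is $Lt$-Lipschitz for small $t$ and vanishes for $a=0$. So $\Phi_t(y,g)\to y$ in $V$ as $t\to0$. Since
\[
\frac{p_n-y}{t_n}=\int_0^1\Theta_\eps(\Phi_{st_n}(y,g),g)\dd s,
\]
Lemma~\ref{lem:path}(ii) gives $\tilde\delta_n\to\Theta_\eps(y,g)$ strongly in $V$.

Let $n$ be large, and let $x$ be a point at which \eqref{eq:good} holds and $g(x)\ne0$. Then $y(x)\in Z_R$. Up to time $t_n$, the trajectory stays in the ball of radius $\sqrt{t_n}$ around $y(x)$. By \eqref{eq:th2} and Lemma~\ref{lem:flow}, $p_n(x)\in C$. Thus $y+t_n\tilde\delta_n\in K$.

Suppose in addition that $\nu\in\Gamma(y(x))$ and $\nu\cdot g(x)=0$. On the sheet through $(y(x),\nu)$ over this ball, we have $|\nu'\cdot g(x)|\le L\sqrt{t_n}\le\rho$. So the trajectory stays on the sheet, and $C$ has a normal at $p_n(x)$ within $Lt_n$ of $\nu$. Consequently, $\mu$-a.e.\ on $\{\sigma_n>0\}$,
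\[
\nu\cdot(z-p_n)\le Lt_n|z-p_n|\qquad\forall z\in C.
\]
This is trivial where $g=0$. Insert $z=y$ and $z=y+t_n\chi\delta_n$, and use $\nu\cdot\delta_n\le0\le\nu\cdot(y-p_n)$. We obtain
\[
\nu\cdot(\delta_n-\tilde\delta_n)\le Lt_n\min(1,\eps+t_n+|\delta_n-\delta|)\qquad\mu\text{-a.e.}
\]
As $\lambda_n\in N_K(y_n)$, we have $\dual{\lambda_n}{\delta_n-\tilde\delta_n}\ge0$. Therefore
\[
\dual{\eta_n}{\delta_n-\tilde\delta_n}\ge-t_n^{-1}\dual{\lambda}{\delta_n-\tilde\delta_n}\ge-L\eps-o(1).
\]
Let $n\to\infty$, then $\eps\to0$, and then $k\to\infty$. This yields $\liminf\dual{\eta_n}{\delta_n}\ge\dual{\eta}{\delta}$. Hence
\[
\limsup\dual{A(\delta_n-\delta)}{\delta_n-\delta}=\limsup\dual{h_n-h-\eta_n+\eta}{\delta_n-\delta}\le0,
\]
and coercivity finishes the proof.
\end{proof}

\begin{lemma}[approximation by tangent functions]\label{lem:tangent}
There are $v_n\to g$ in $V$ such that, q.e.,
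\begin{equation}\label{eq:vn}
v_n\perp N_C(y_n),\qquad|v_n|\le L|g|,\qquad v_n=0\ \text{ where }y_n\notin Z_{2R}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:strong}, we can arrange that also $|\delta_n-\delta|\le\rho$ q.e.\ on $\{\sigma_n>0\}$. For $\nu\in\Gamma(y_n)$, we have $\nu\cdot\delta_n\ge0$. Together with \eqref{eq:good}, this gives $|\nu\cdot g|\le\rho$ on that set. So the functions $\sigma_n\Theta_\eps(y_n,g)$ satisfy \eqref{eq:vn} for large $n$. They converge to $\Theta_\eps(y,g)$ by Lemma~\ref{lem:path}(ii). The set of strong limits of sequences with \eqref{eq:vn} is convex and closed, hence weakly closed. It therefore contains $g$.
\end{proof}

The third lemma controls the curvature term. Let $\hat W_n$ equal $W_n$ where $y_n\in Z_{2R}$, and zero elsewhere. These matrices are uniformly bounded.

\begin{lemma}[linearization of the multiplier]\label{lem:curv}
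Let $f_n\weakly f$ in $V$ be uniformly bounded. Suppose that $\nu\cdot f_n=0$ $\mu_n$-a.e., and that $f_n=0$ q.e.\ where $y\notin Z_R$ or $|\delta|>R$. Then
\[
\int\hat W_n\delta\cdot f_n\dd\mu_n\to\dual{\eta}{f}.
\]
\end{lemma}

\begin{proof}
Let $M\ge2R$ bound the functions $|f_n|$. In this proof, $\Theta=\Theta_\eps$ and $\rho$ belong to the radius $M$, and $L$ may depend on $M$. The limit $f$ inherits the bound and the vanishing property. By Lemma~\ref{lem:conv}(ii), $\nu\cdot f=0$ $\mu$-a.e.

\emph{Step 1: a Lipschitz majorant for the remainder.}
Let $\mathcal A$ be the set of tuples $(z',\nu,W,a)$ with
\[
(z',\nu)\in\Gamma,\quad z'\in Z_{2R},\quad W\in\WW(z',\nu),\quad|a|\le M,\quad|\nu\cdot a|\le\rho/2.
\]
For each tuple, the function
\[
r(z):=|\nu\cdot\Theta(z,a)-W(z'-z)\cdot\Theta(z',a)|
\]
vanishes at $z'$ and is Lipschitz with a common constant $L_1$. Define
\[
\omega_n(z):=t_n^{-1}\sup_{\mathcal A}\min\big(r(z),\,L_1(4Rt_n-|z-z'|)^+\big),
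\]
with $\sup\emptyset:=0$. These functions are uniformly bounded, $L_1/t_n$-Lipschitz, and supported in a fixed ball. Moreover, $r(z)\le t_n\omega_n(z)$ whenever $|z-z'|\le2Rt_n$.

We claim that $\omega_n\to0$ pointwise. This is clear off $Z_{2R}$. Let $z\in Z_{2R}$ and $z'\to z$. Then $\nu$ approaches the finite set $\Gamma(z)$, and the nearest element $\nu_0$ eventually satisfies $|\nu_0\cdot a|\le\rho$. So $\nu_0\cdot\Theta(z,a)=0$. Lemma~\ref{lem:gauss} now gives $r(z)=o(|z'-z|)$, uniformly over $\mathcal A$. This proves the claim.

\emph{Step 2: integration against $\mu_n$.}
The functions $b_n:=\omega_n(y)y$ are uniformly bounded, and $t_nb_n$ is bounded in $V$. Hence $t_nb_n\weakly0$ in $V$. Since $\eta_n$ converges strongly, dominated convergence gives
\[
\int\nu\cdot b_n\dd\mu_n=\int\nu\cdot b_n\dd\mu+\dual{\eta_n}{t_nb_n}\to0.
\]
We have $r_0\omega_n(y)\le\nu\cdot b_n+L\min(1,|y_n-y|)$ $\mu_n$-a.e. By Lemma~\ref{lem:conv}(i),
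\begin{equation}\label{eq:omega}
\int\omega_n(y)\dd\mu_n\to0.
\end{equation}

\emph{Step 3: a test function adapted to both multipliers.}
Put $\theta:=\min(\rho/2,1/(2R))$ and
\[
\xi_n:=\Big(1-\theta^{-1}\big(|f_n-f|+|y_n-y|+|\delta_n-\delta|\big)\Big)^+.
\]
Then $\xi_n\Theta(y,f)\weakly\Theta(y,f)$ in $V$, and $\int(1-\xi_n)\dd\mu_n\to0$ by Lemma~\ref{lem:conv}(i). By \eqref{eq:th2}, $\dual{\lambda}{\xi_n\Theta(y,f)}=0$. At $\mu_n$-a.e.\ point where $\xi_n>0$ and $f\ne0$, we have $(y_n,\nu,W_n,f)\in\mathcal A$ and $|y_n-y|\le2Rt_n$. So \eqref{eq:omega} gives
\begin{align*}
\dual{\eta_n}{\xi_n\Theta(y,f)}&=t_n^{-1}\int\xi_n\,\nu\cdot\Theta(y,f)\dd\mu_n\\
&=\int\xi_n\hat W_n\delta_n\cdot\Theta(y_n,f)\dd\mu_n+o(1).
\end{align*}
The last integrand differs from $\hat W_n\delta\cdot f_n$ by at most $L(\eps+1-\xi_n)$. The left-hand side tends to $\dual{\eta}{\Theta_\eps(y,f)}$. Since $\Theta_\eps(y,f)\weakly f$ as $\eps\to0$, the assertion follows.
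\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $v_n$ from Lemma~\ref{lem:tangent}. It is admissible in the equation \eqref{eq:lin} for $w_n$, which we test with $w_n-v_n$. For a symmetric positive semidefinite matrix $W$, vectors $a,b$, and $\kappa\in[0,1]$, we have
\[
-Wa\cdot(a-b)\le\tfrac12Wb\cdot b-\tfrac12Wa\cdot a\le Wb\cdot(b-\kappa a).
\]
Since $W_nv_n=\hat W_nv_n$, this gives
\[
\dual{Aw_n-h_n}{w_n-v_n}\le\int\hat W_nv_n\cdot\big(v_n-\kappa_k(w_n)w_n\big)\dd\mu_n.
\]
By Lemma~\ref{lem:conv}(i), we may replace the first factor $v_n$ by $\chi\delta$, with an error $o(1)$. Apply Lemma~\ref{lem:curv} to $f_n:=\chi(v_n-\kappa_k(w_n)w_n)$. We obtain
\[
\limsup_n\dual{Aw_n-h}{w_n-\chi_k\delta}\le\dual{\eta}{\chi_k^2\delta-\chi_k\kappa_k(w)w}.
\]
By \eqref{eq:chik}, letting $k\to\infty$ gives
\[
\limsup_n\dual{Aw_n-h}{w_n-\delta}\le\dual{\eta}{\delta-w}=\lim_n\dual{A\delta-h}{w_n-\delta}.
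\]
Thus $\limsup\dual{A(w_n-\delta)}{w_n-\delta}\le0$, and $w_n\to\delta$ in $V$. Lemma~\ref{lem:strong} now yields $\delta_n-w_n\to0$.
\end{proof}

\section{Necessity and the characterization theorem}\label{sec:6}

We return to an arbitrary set $C$. After a translation and a dilation, we may assume that $[-1,1]^d\subset\Omega$. Fix $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ on this cube. For a curve $Y\colon\R\to\R^m$, put
\[
[Y](x):=\varphi(x)Y(x_1).
\]
For $|a|<1$, let $\pi_a$ be the probability measure on $\{a\}\times(-1,1)^{d-1}$ with a fixed smooth, compactly supported density; for $d=1$, it is a Dirac measure. Then
\begin{equation}\label{eq:holder}
\|\pi_a-\pi_b\|_{H^{-1}(\Omega)}\le L|a-b|^{1/2}.
\end{equation}
If $Y\in H^1_{\rm loc}$ takes values in $C$ and $n\in N_C(Y(a))$, then $[Y]\in K$ and $n\pi_a\in N_K([Y])$.

\begin{proposition}\label{prop:PC}
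If $S\colon X\to V$ is Newton differentiable for every finite-dimensional space $X\subset A(C_c^\infty)+C_c^\infty$, then $P_C$ is Newton differentiable.
\end{proposition}

\begin{proof}
Let $\psi$ be a smooth probability density supported in the cube. For $a\in\R^m$, the load
\[
u(a):=A(\varphi P_C(a))+\psi(a-P_C(a))
\]
has the state $\varphi P_C(a)$ and the multiplier $\psi(a-P_C(a))$. Fix $a_0$, and let $a$ be a point at which $B:=P_C'(a)$ exists. Put $b:=a-a_0$, $h:=u(a)-u(a_0)$, and $r:=P_C(a)-P_C(a_0)-Bb$.

Let $\delta_\tau$ and $\eta_\tau$ be the difference quotients of the state and the multiplier at $u(a)$ in the direction $h$. Monotonicity of $N_K$, applied to the loads $u(a)+\tau h$ and $u(a+\tau b)$, gives
\[
\liminf_{\tau\downarrow0}\dual{\eta_\tau-\psi(b-Bb)}{\delta_\tau-\varphi Bb}\ge0.
\]
By Lemma~\ref{lem:dini}, the two entries equal $-\psi r$ and $\varphi r$ up to errors $o(|b|)$. Hence $|r|^2\le o(|b|^2)$. So $\partial_BP_C$ is a Newton derivative.
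\end{proof}

If \eqref{AC} fails, a large part of a multiplier can be moved between nearly dependent normals at a small cost in $V^*$. The next proof exploits this.

\begin{proposition}\label{prop:Sigma}
If $\Sigma\ne\emptyset$, there is a Banach space $X$, compactly embedded into $V^*$, for which $S\colon X\to V$ has no Newton derivative.
\end{proposition}

\begin{proof}
\emph{Step 1: a minimal configuration.}
Let $\bar z\in\Sigma$. There are smooth points $p_{k,i}\to\bar z$, $0\le i\le r$, with normals $\nu_{k,i}\to\bar\nu_i$, such that
\[
0<\Big|\bigwedge_i\nu_{k,i}\Big|\to0,\qquad s_k:=\diam\{p_{k,i}\}_i=o\Big(\Big|\bigwedge_i\nu_{k,i}\Big|\Big).
\]
Take $r$ minimal. Then every proper subfamily of the $\bar\nu_i$ is independent. Boundary points that are touched by a ball contained in $C$ are smooth and dense in $\partial C$, and the normal is continuous on the set of smooth points. So we may assume that each $p_{k,i}$ is touched by such a ball, of radius $\varrho_k$.

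Projecting $\nu_{k,0}$ onto the span of the other normals, we write
\[
\sum_ib_{k,i}\nu_{k,i}=\eps_ke_k,\qquad b_{k,0}=1,\quad|e_k|=1,\quad e_k\perp\nu_{k,1},\dots,\nu_{k,r}.
\]
Then $0<\eps_k\to0$ and $s_k/\eps_k\to0$. Along a subsequence, $e_k\to e$ with $e\perp\bar\nu_i$ for all $i$. The $b_{k,i}$ converge to nonzero numbers. Both signs occur among the limits, because $\bar\nu_i\cdot\bar z>0$. Let $I^\pm$ be the corresponding index sets. After passing to a further subsequence, the signs of the $b_{k,i}$ do not depend on $k$, and
\[
|p_{k,i}-\bar z|+|\nu_{k,i}-\bar\nu_i|+s_k/\eps_k\le2^{-k},\qquad4r\eps_k^2\le1.
\]

\emph{Step 2: the loads.}
Put $\ell_k:=s_k\eps_k$ and $a_{k,i}:=2^{-k}+i\ell_k$. We call the nodes with a common index $k$ a cluster. Let $Y$ be the piecewise affine curve with $Y(a_{k,i})=p_{k,i}$ that equals $\bar z$ on $(-\infty,0]$ and is constant to the right of all nodes. Its Dirichlet energy is at most $L\sum_k(s_k^2/\ell_k+2^{-k})<\infty$. Choose $\gamma_k>0$ decreasing so fast that $t_n:=\gamma_n\eps_n$ satisfies $\sum_{k>n}\gamma_k=o(t_n)$, and that $\sum_k\gamma_k/\varrho_k$ is small. Define
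\[
\lambda_k^\pm:=\gamma_k\sum_{i\in I^\pm}|b_{k,i}|\,\nu_{k,i}\,\pi_{a_{k,i}},\qquad
\lambda:=\sum_k\lambda_k^-,\qquad
\lambda_n:=\sum_{k<n}\lambda_k^-+\lambda_n^+.
\]
Let $\mathcal N_n$ be the finite set of nodes that carry $\lambda_n$, and put
\[
Y_n:=\big(1-t_n^2\min(1,\dist(\cdot,\mathcal N_n))\big)Y.
\]
The loads $u:=A[Y]+\lambda$ and $u_n:=A[Y_n]+\lambda_n$ have the states $[Y]$ and $[Y_n]$. We have $([Y_n]-[Y])/t_n\to0$ in $V$. By \eqref{eq:holder},
\[
(\lambda_n^+-\lambda_n^-)/t_n=e_n\pi_{2^{-n}}+O(\sqrt{\ell_n}/\eps_n),
\]
and $\ell_n/\eps_n^2\to0$. Hence $h_n:=(u_n-u)/t_n\to h:=e\pi_0$ in $V^*$. Let $X$ be the Banach space whose unit ball is the closed absolutely convex hull of the compact set $\{u,h,h_1,h_2,\dots\}$.

Suppose that $S\colon X\to V$ has a Newton derivative. By Lemma~\ref{lem:dini}, the quotients $\delta_{n,\tau}:=(S(u_n+\tau h_n)-S(u_n))/\tau$ satisfy
\begin{equation}\label{eq:small}
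\lim_{n\to\infty}\limsup_{\tau\downarrow0}\|\delta_{n,\tau}\|=0.
\end{equation}

\emph{Step 3: a feasible direction at $u_n$.}
In each cluster $k\le n$, the measure $\lambda_n$ involves only a proper subfamily of the normals. The projection of $e$ onto their orthogonal complement thus lies within $L2^{-k}$ of $e$. Let $E_n$ be a piecewise affine curve that equals this projection near cluster $k$ for all $k\le n$, and equals $e$ on $(-\infty,0]$. We can choose these curves so that $[E_n]$ is bounded in $V$. Let $\beta_n\ge0$ be a bounded Lipschitz function that equals $3/(r_0\varrho_k)$ near cluster $k\le n$. Then
\[
\dual{\lambda_n}{[E_n]}=0,\qquad\dual{h}{[E_n]}=1,\qquad\dual{\lambda_n}{[\beta_nY_n]}\le L\sum_k\gamma_k/\varrho_k\le\tfrac12.
\]

For small $\tau>0$, the curve $Y_n+\tau E_n-\tau^2\beta_nY_n$ lies in $C$. Away from $\mathcal N_n$, this holds because $Y_n$ stays in a compact subset of $\intr C$. At a small distance $s$ from a node in cluster $k$, with point $p$ and normal $\nu$, write the value of the curve as $p+\xi$. Then
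\[
\nu\cdot\xi\le-r_0t_n^2s-\tfrac12r_0\beta_n\tau^2,\qquad|\xi|^2\le L_ns^2+3\tau^2.
\]
For small $s$, this gives $|\xi|^2\le-2\varrho_k\,\nu\cdot\xi$. So $p+\xi$ lies in the touching ball.

Use this curve as the test function in \eqref{VI} for the load $u_n+\tau h_n$. Since $\dual{\lambda_n}{\delta_{n,\tau}}\le0$, we obtain
\[
\dual{h_n-A\delta_{n,\tau}}{[E_n]-\tau[\beta_nY_n]-\delta_{n,\tau}}\le\dual{\lambda_n}{[\beta_nY_n]}\le\tfrac12.
\]
Let $\tau\downarrow0$ and then $n\to\infty$. By \eqref{eq:small}, the left-hand side tends to one. This is a contradiction.
\end{proof}

\begin{theorem}[characterization of Newton differentiability]\label{th:char}
Let $\Omega$, $A$, and $C$ be as in section~\ref{sec:1}. The following statements are equivalent.
\begin{enumerate}
\item For every Banach space $X$ that embeds compactly into $V^*$, the map $S\colon X\to V$ has a Newton derivative.
\item For every such $X$, the map $DS$ of Definition~\ref{def:DS} is a Newton derivative of $S\colon X\to V$.
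\item The projection $P_C$ is Newton differentiable, and the angle condition holds at every point of $C$.
\end{enumerate}
In this case, $S\colon L^p(\Omega;\R^m)\to V$ is Newton differentiable for all $\max(1,2d/(d+2))<p\le\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} shows that (iii) implies (ii), which implies (i). Propositions~\ref{prop:PC} and \ref{prop:Sigma} show that (i) implies (iii). The last claim follows from the Rellich--Kondrachov theorem.
\end{proof}

The loads in Proposition~\ref{prop:Sigma} are rough. For two important kinds of singular points, a second construction works with smooth loads.

\begin{theorem}[failure near smooth loads]\label{th:smooth}
Let $A=-\Delta$ and $\max(1,2d/(d+2))<p\le\infty$. Suppose that there is $\bar z\in\partial C$ such that
\begin{enumerate}[label=(\alph*)]
\item $T_C(\bar z)$ is not polyhedral, or
\item $\bar z$ is smooth and belongs to $\Sigma$.
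\end{enumerate}
Then there is $u\in C_c^\infty(\Omega;\R^m)$ such that $S\colon L^p(\Omega;\R^m)\to L^1(\Omega;\R^m)$ has no Newton derivative on any neighborhood of $u$.
\end{theorem}

\begin{proof}
\emph{Step 1: two vectors $q\in T_C(\bar z)$ and $e$ with $e\cdot q=1$.}
In case (a), we use the following fact; cf.\ \cite{Klee}. Let $N\subset\Sp$ be compact, and let its polar cone $N^\circ$ have interior points. Suppose that, for each $q\in N^\circ$, the negative values of $\nu\cdot q$, $\nu\in N$, are bounded away from zero. Then $N^\circ$ is polyhedral.

To see this, work in $\spn N$ and use induction on its dimension. Near $q\in N^\circ\setminus\{0\}$, the cone agrees with $(N\cap q^\perp)^\circ$. The set $N\cap q^\perp$ inherits the hypothesis, as one sees by testing with $q+\eps q'$, and it has a smaller span. So a compact base of $N^\circ$ is locally polyhedral, and hence is a polytope.

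Applying this to $N=\Gamma(\bar z)$ gives $q\in T_C(\bar z)$ and $\nu_j\in\Gamma(\bar z)$ with $0>\nu_j\cdot q\to0$. The spaces $\spn\{\nu_j\mid j\ge j_0\}$ equal a fixed space $E$ for large $j_0$. Choose $e\in E$ with $e\cdot q=1$.

In case (b), the minimal configuration in the proof of Proposition~\ref{prop:Sigma} consists of two points. So there are smooth points $z_j,z_j'\to\bar z$ with $|z_j-z_j'|=o(|\nu(z_j)-\nu(z_j')|)$. Along a subsequence, the directions of the segments from $z_j+\nu(z_j)$ to $z_j'+\nu(z_j')$ converge to a unit vector $e\perp\nu(\bar z)$. The increment of $P_C$ along these segments is small compared with their length. Each Jacobian $P_C'(a)$ is symmetric with spectrum in $[0,1]$. Integrating over nearby parallel segments therefore gives points $a$, arbitrarily close to $\bar z+\nu(\bar z)$, at which $|P_C'(a)e|$ is arbitrarily small. Put $q:=e$.

\emph{Step 2: the loads.}
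Fix $\psi\in C_c^\infty(3/4,3/2)$ with $0\le\psi\le1$ and $\psi=1$ on $[1,5/4]$. Put $\psi_k:=\psi(2^k\cdot)$ and $q_k^\pm:=q\pm2^{-k^2}\bar z$. Then $q_k^-\in\intr T_C(\bar z)$.

For $k=1,2,\dots$, we choose finitely many disjoint compact intervals $I_{k,i}\subset[2^{-k},\frac542^{-k}]$, points $p_{k,i}\in\partial C$, normals $n_{k,i}\in N_C(p_{k,i})$, and numbers $t_k,\gamma_k>0$. Let $\chi_{k,i}$ be a smooth probability density obtained by averaging $\pi_a$ over $a\in I_{k,i}$, and put $z_{k,i}:=p_{k,i}-t_kq_k^+$. We require
\begin{equation}\label{eq:req}
z_{k,i},\ \ \bar z+t_kq_k^-,\ \ z_{j,i}+t_kq_k^-\ (j\ne k)\ \in\intr C,\qquad\gamma_k\sum_i\|\chi_{k,i}\|_\infty\le t_k/k.
\end{equation}

In case (a), take finitely many $\nu_j$ that span $E$ and satisfy $\nu_j\cdot q_k^+>0$, and write $e=\sum_ib_{k,i}\nu_{j(k,i)}$. Place the $I_{k,i}$ in an interval of length $\ell_k$ with $\sqrt{\ell_k}\sum_i|b_{k,i}|\le1/k$. Choose smooth points $p_{k,i}$ near $\bar z$ whose unit normals satisfy
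\[
n_{k,i}\cdot q_k^+>0,\qquad\sum_i|b_{k,i}|\,|n_{k,i}-\nu_{j(k,i)}|\le1/k.
\]
Then choose $t_k$ and $\gamma_k$ small.

In case (b), use a single interval and drop the index $i$. First choose $t_k$ and $\gamma_k$ small; then $\bar z-t_kq_k^+\in\intr C$. Next take a point $a_k$ as in Step 1, and put $p_k:=P_C(a_k)$ and $n_k:=a_k-p_k$.

In both cases, $|p_{k,i}-\bar z|+t_k$ can be made as small as we wish, given the intervals and all earlier choices. This ensures \eqref{eq:req}. Let $P_k$ be the convex combination of the $p_{k,i}$, with smooth weights depending only on the intervals, that equals $p_{k,i}$ on $I_{k,i}$. We may also arrange that the series
\[
Y:=\bar z+\sum_k\psi_k\,(P_k-t_kq_k^+-\bar z)
\]
converges in $C^\infty$. Put
\[
Y_n:=Y+t_n\big(\psi_nq_n^++(1-\psi_n)q_n^-\big),\qquad\lambda_n:=\gamma_n\sum_in_{n,i}\chi_{n,i}.
\]
By \eqref{eq:req} and convexity, $Y$ and $Y_n$ take values in $C$. Also, $Y_n=p_{n,i}$ on $I_{n,i}$. So $u:=-\Delta[Y]$ and $u_n:=-\Delta[Y_n]+\lambda_n$ have the states $[Y]$ and $[Y_n]$. Since $(Y_n-Y)/t_n\to q$ in $C^\infty$, the functions $h_n:=(u_n-u)/t_n$ are uniformly bounded.

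\emph{Step 3: the difference quotients at $u_n$.}
Let $\delta_{n,\tau}$ and $\eta_{n,\tau}$ be the difference quotients of the state and the multiplier at $u_n$ in the direction $h_n$. They are bounded in $V$ and $V^*$, uniformly in $n$ and $\tau$. We claim that there are $f_n\to e\pi_0$ in $V^*$ with
\begin{equation}\label{eq:fn}
\lim_{n\to\infty}\limsup_{\tau\downarrow0}|\dual{f_n}{\delta_{n,\tau}}|=0.
\end{equation}

In case (a), feasibility gives $\dual{n_{n,i}\chi_{n,i}}{\delta_{n,\tau}}\le0$ for each $i$. The variational inequality gives $\dual{\lambda_n}{\delta_{n,\tau}}\ge-\tau\dual{\eta_{n,\tau}}{\delta_{n,\tau}}$. So each of these pairings tends to zero as $\tau\downarrow0$. Take $f_n:=\sum_ib_{n,i}n_{n,i}\chi_{n,i}$ and use \eqref{eq:holder}.

In case (b), let $B:=P_C'(a_n)$ and $b:=\pm e/\gamma_n^2$. Replacing $a_n$ by $a_n+\tau b$ in the pair $([Y_n],\lambda_n)$, through the term $\psi_np_n$ and the vector $n_n$, gives another point of the graph of $N_K$. By monotonicity,
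\[
\liminf_{\tau\downarrow0}\dual{\eta_{n,\tau}-\gamma_n\chi_n(b-Bb)}{\delta_{n,\tau}-[\psi_nBb]}\ge0.
\]
As $a_n$ was chosen after $\gamma_n$, we may assume that $|Be|$ is so small that all terms containing $Bb$ are bounded uniformly in $n$. Then $\limsup_\tau|\dual{\chi_ne}{\delta_{n,\tau}}|\le L\gamma_n$. Take $f_n:=\chi_ne$.

Suppose now that a Newton derivative exists near $u$. By Lemma~\ref{lem:dini} and \eqref{eq:fn}, there are $\tau_n>0$ such that $\delta_{n,\tau_n}\to[q]$ in $L^1$ and $\dual{f_n}{\delta_{n,\tau_n}}\to0$. The first convergence is also weak convergence in $V$. Hence $\dual{f_n}{\delta_{n,\tau_n}}\to e\cdot q=1$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:Lp}
Let $A=-\Delta$ and $\max(1,2d/(d+2))<p\le\infty$.
\begin{enumerate}
\item If $C$ is a translate of a cone, then $S\colon L^p(\Omega;\R^m)\to V$ is Newton differentiable if and only if $C$ is a polyhedron.
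\item If $\partial C$ is of class $C^1$, then $S\colon L^p(\Omega;\R^m)\to V$ is Newton differentiable if and only if $\partial C$ is locally of class $C^{1,1}$ and $P_C$ is Newton differentiable.
\end{enumerate}
\end{corollary}

\begin{proof}
A polyhedron has finitely many normals at smooth points and a piecewise affine projection, so it satisfies Theorem~\ref{th:char}(iii). If $\partial C$ is $C^1$, then $\Sigma=\emptyset$ if and only if the Gauss map is locally Lipschitz. Now combine Proposition~\ref{prop:PC} with Theorems~\ref{th:char} and \ref{th:smooth}.
\end{proof}

\section{Examples and an application in optimal control}\label{sec:7}

The angle condition is implied by Janin's constant rank condition \cite{Janin}.

\begin{proposition}\label{prop:crcq}
Suppose that $C=\{g_1\le0,\dots,g_l\le0\}$ near $\bar z$, where $g_i\in C^{1,1}$ and $g_i(\bar z)=0$. Assume that $\nabla g_i(\bar z)\cdot\xi<0$ for some $\xi$ and all $i$, and that every subfamily of the gradients has constant rank near $\bar z$. Then $\bar z\notin\Sigma$.
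\end{proposition}

\begin{proof}
The normal at a smooth point near $\bar z$ is one of the normalized gradients. Consider a family of them. If it is independent at $\bar z$, the first alternative of \eqref{AC} holds nearby. Otherwise, its wedge product vanishes whenever all gradients are evaluated at the same point. Lipschitz continuity then gives the second alternative.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item If $C$ is given by finitely many convex $C^2$-constraints with the Slater and constant rank conditions, then $P_C$ is piecewise $C^1$ \cite{PR}. So Theorem~\ref{th:char}(iii) holds. For the Euclidean unit ball, \eqref{eq:lin} becomes
\[
\dual{Aw}{v}+\int w\cdot v\dd|\lambda|=\dual{h}{v},
\]
where we may take $w$ and $v$ to be orthogonal to $y$ q.e.\ on $\{|y|=1\}$.
\item For $m\ge2$ and $1<s<\infty$, the unit ball of $\ell^s$ satisfies Theorem~\ref{th:char}(iii) exactly when $s\ge2$.
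\item For a translated second-order cone in $\R^m$ with $m\ge3$, the set $\Sigma$ is the apex. For the symmetric matrices $Z\succeq-I$, it consists of those $Z$ for which $Z+I$ has corank at least two. These sets $C$ are semialgebraic, so Theorem~\ref{th:main} applies at all states that avoid $\Sigma$ q.e. By Theorem~\ref{th:smooth}, this restriction cannot simply be dropped.
\item The angle condition also constrains normals that do not span a face of the normal cone. Consider
\[
C=\{z\in\R^5\mid\max(|z_2|,|z_3|,-z_1,z_1+z_3z_5)+z_3^2+z_5^2\le1+z_4\}.
\]
Along the edge $z=(0,0,0,s^2-1,s)$, $|s|<1$, each tangent cone is the product of a line and a cone over a combinatorial cube. The four normals that belong to $z_2$, $-z_2$, $-z_1$, and $z_1+z_3z_5$ are dependent for $s=0$ and independent otherwise. So the point with $s=0$ lies in $\Sigma$, and Theorem~\ref{th:char}(i) fails, although the combinatorial structure of the boundary is constant along the edge.
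\end{itemize}
\end{remark}

Finally, we extend the application in \cite[section 7]{CW} to vector-valued controls. Let $A$ be symmetric, $H$ a Hilbert space, $T\colon V\to H$ linear and compact, $y_D\in H$, and $\alpha>0$. Consider
\begin{equation}\label{eq:OC}
\min_{v\in K}\ \tfrac12\|Tv-y_D\|_H^2+\tfrac\alpha2\dual{Av}{v}.
\end{equation}
This problem has a unique solution $\bar v$, and $\bar y:=T\bar v$ is the unique zero of
\[
Q(y):=y-TS\big(\alpha^{-1}T^*(y_D-y)\big).
\]

\begin{corollary}[local superlinear convergence]
Suppose that $P_C$ is Newton differentiable and that $\bar v\notin\Sigma$ q.e. Then the iteration
\[
y_{j+1}:=y_j-(I+\alpha^{-1}TG_jT^*)^{-1}Q(y_j),\qquad G_j\in DS\big(\alpha^{-1}T^*(y_D-y_j)\big),
\]
is well defined. For all $y_0$ near $\bar y$, it converges finitely or $q$-superlinearly to $\bar y$ in $H$.
\end{corollary}

\begin{proof}
Since $\dual{h}{G_jh}\ge0$, the inverses exist and have norm at most one. We have $\bar v=S(\alpha^{-1}T^*(y_D-\bar y))$, and $T^*$ is compact. So Theorem~\ref{th:main} gives
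\[
\|y_{j+1}-\bar y\|_H\le\|Q(y_j)-Q(\bar y)-(I+\alpha^{-1}TG_jT^*)(y_j-\bar y)\|_H=o(\|y_j-\bar y\|_H),
\]
uniformly in the choice of $G_j$.
\end{proof}

\end{document}
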